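# Approximation Algorithms for Regenerator Location in Flexible Optical Networks with Spare Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regenerator location problem in flexible optical networks (RLP-FON) chooses regenerator sites, routes and modulation levels under reach and bandwidth constraints. We show that a little spare bandwidth allows the location and routing decisions to be separated. The result is a randomized polynomial-time algorithm with approximation ratio $O(\rho/\varepsilon)$ on planar networks and $O(\rho\log^2 n/\varepsilon)$ on arbitrary $n$-node networks. Here $\rho$ measures the imbalance of the instance. It is constant when node degrees and the ratios between link capacities, between modulation efficiencies and between site costs are bounded. All reach limits are met exactly. Each link carries at most $1+\varepsilon$ times its capacity plus $O(v_{\max}\log n/\varepsilon)$ slots, where $v_{\max}$ is the largest slot requirement of a demand. Under the Exponential Time Hypothesis, polylogarithmic ratios on general networks are impossible if either the spare bandwidth or the dependence on $\rho$ is removed.

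**Keywords:** flexible optical networks; regenerator location; capacitated network design; approximation algorithms; planar graphs

## 1. Introduction

An optical signal can travel only a limited distance before it must be regenerated. In a flexible optical network this distance depends on the modulation level, and the levels that save the most bandwidth have the shortest reach. Regenerators therefore do two jobs: they connect distant nodes, and they release bandwidth. Because regenerator sites are expensive, an operator wants both jobs done with few of them.

Yıldız and Karaşan (2017) formalize this task as RLP-FON and solve it by branch-and-price. They prove that it is NP-hard on trees and with two demands. Their polynomial cases have either a single demand or no link capacities. In their experiments, a small set of sites comes close to the bandwidth efficiency of a fully equipped network. Two questions follow. What determines the number of sites that the bandwidth constraints require? Can the joint problem be solved efficiently with a performance guarantee?

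The theory of regenerator location mostly omits link capacities. Chen et al. (2010) study the problem of connecting all node pairs, and Flammini et al. (2011) give complexity and approximation results for several placement models. For flexible networks, Klinkowski (2012) and Wang et al. (2015) develop heuristics and integer programs. We know of no earlier approximation guarantee for RLP-FON with multiple demands and link capacities.

The closest guarantees concern network design with uniform capacities. Andrews et al. (2010) and Antoniadis et al. (2020) treat edge capacities, and Krishnaswamy et al. (2014) treat node capacities. These models have neither reach limits nor modulation levels, and the algorithms may exceed capacities by logarithmic or polylogarithmic factors. An excess of that kind would erase the benefit of flexible modulation, which is at most a factor of four in the data of Yıldız and Karaşan.

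Our contributions are as follows.

- **A consolidation theorem (Theorem 1).** Take any site set $R_0$ that is feasible when bandwidth is ignored, and any routing for the fully equipped network. Let $W$ be the volume of traffic that this routing regenerates. With $\beta$ extra slots per link, $O(|R_0|+W/\beta)$ sites suffice on planar networks, and $O(|R_0|+W\log^2 n/\beta)$ suffice in general. No assumption on degrees, capacities or demand sizes is needed.
- **Approximation algorithms (Theorem 2).** For the full objective, including regenerator usage costs, we obtain the ratios $O(\rho/\varepsilon)$ on planar networks and $O(\rho\log^2 n/\varepsilon)$ in general, with $\rho$ defined in (1). Capacities are exceeded by a factor of $1+\varepsilon$ and an additive $O(v_{\max}\log n/\varepsilon)$. The same guarantees, without $\rho$, hold for network design with uniform edge capacities (Corollary 1).
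- **Limits (Proposition 1 and Theorem 3).** The planar consolidation bound is optimal up to a constant, and one logarithm is necessary in general. Under the Exponential Time Hypothesis, neither the spare bandwidth nor the dependence on $\rho$ can be dropped on general networks.

The main difficulty is that congested links may lie deep inside path-segments, where rerouting would overload them. We isolate a lightly loaded part of the traffic with a tool from voting theory, the approximately stable committees of Jiang et al. (2020), and reroute only that part.

## 2. Mathematical Model

This section recalls the model and introduces the quantity that governs our bounds.

### 2.1. Problem Definition and Notation

Let $G=(N,E)$ be a connected simple graph with $n\ge2$ nodes. Edge $e$ has length $l(e)\ge0$ and $u_e>0$ usable slots. Modulation level $m$ has reach $\Delta^m$. Level 1 has the longest reach $\Delta=\Delta^1>0$, and $l(e)\le\Delta$ for all $e$. Demand $d\in D$ has distinct ends $s_d,t_d$ and requires $v(d,m)>0$ slots at level $m$. We write $v_{\max}=\max_{d,m}v(d,m)$ and $u=\min_e u_e$.

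A *path-segment*, or segment, is a simple path with a level $m$ and length at most $\Delta^m$. A *light-path* is a concatenation of segments and need not be simple. It *regenerates* wherever two consecutive segments meet.

A *routing* $f$ assigns to each demand a light-path from $s_d$ to $t_d$. We denote its number of regenerations by $k_d(f)$. Each level-$m$ segment of $d$ through $e$ contributes $v(d,m)$ to $\mathrm{load}_f(e)$. A set $R\subseteq N$ *supports* $f$ if all regenerations occur in $R$.

**Definition 1 (RLP-FON).** Given site costs $h_i>0$ and a usage cost $\eta\ge0$, find a set $R$ and a routing $f$ supported by $R$ that minimize
$$\sum_{i\in R}h_i+\eta\sum_{d\in D}k_d(f)$$
subject to $\mathrm{load}_f(e)\le u_e$ for all $e$.

As in Yıldız and Karaşan (2017), the model counts slots and does not assign their positions in the spectrum. The *imbalance* of an instance is
$$\rho=\frac{\max_i\sum_{e\ni i}u_e}{u}\cdot\max_{d,m}\frac{v(d,1)}{v(d,m)}\cdot\frac{\max_i h_i}{\min_i h_i}.\tag{1}$$
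All test instances of that study have $\rho\le 5\cdot4\cdot1=20$.

A set is *reach-feasible* if it supports some routing, regardless of loads. The *closure graph* on $Z\subseteq N$ joins two nodes of $Z$ when their distance in $G$ is at most $\Delta$. A demand is *short* if its ends are within distance $\Delta$, and *long* otherwise.

The weight that a family of weighted walks puts on an edge is counted with multiplicity. We write $l(H)$ for the total length of a subgraph or walk $H$. Throughout,
$$\varphi=1\ \text{ if $G$ is planar},\qquad \varphi=\log_2 n\ \text{ otherwise}.$$
"Efficiently" means by a randomized algorithm whose expected running time is polynomial in the input size and, where present, in $1/\varepsilon$. All hidden constants are absolute.

### 2.2. Regenerated Volume

**Definition 2.** Given weights $w_d\ge v(d,1)$, the *regenerated volume* of a routing is $W(f)=\sum_d w_dk_d(f)$.

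The basic choice is $w_d=v(d,1)$. Larger weights will account for usage costs.

**Lemma 1.** *If regeneration is allowed at every node, a light-path can be turned into a simple one without increasing its load on any edge or its number of regenerations.*

**Proof.** Suppose that it visits $x$ twice. Segments are simple, so a regeneration occurs strictly between the two visits. Delete the closed walk between them, and regenerate at $x$ unless $x$ is now an end. Every new segment is a subpath of an old one and keeps its level. Repeat as needed. □

## 3. Solution Approach

We first develop three tools. They limit the congestion of a family of paths by stopping them early, move lightly loaded paths into a subnetwork of small total length, and equip such a subnetwork with regenerators.

### 3.1. Stopping Paths Early

A *ray* is a directed simple path, possibly a single node. The ray *stopped at* $C\subseteq N$ is its prefix up to the first node of $C$, or the whole ray if it avoids $C$.

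Regard each ray as a voter who ranks nodes in the order in which it visits them. The next lemma is then a form of the stable committee theorem of Jiang et al. (2020), which builds on the stable lotteries of Cheng et al. (2019). We include their argument in the form that we need.

**Lemma 2.** *Given positively weighted rays of total weight $A$ and a number $\theta>0$, one can efficiently find $C$ with $|C|\le48A/\theta$ such that the rays stopped at $C$ put weight at most $2\theta$ on every edge.*

**Proof.** Say that a ray *passes* $x$ if $x$ lies on it strictly before all of its nodes in $C$. Let $a(C,x)$ be the weight of the rays that pass $x$. The tail of every edge of a stopped ray is passed, so it suffices to achieve $a(C,x)\le\theta$ for all $x$.

Fix an integer $k\ge0$ and a distribution $q$ on $N$. Draw $x$ and $k$ members of $C$ independently from $q$. By symmetry, a given ray passes $x$ with probability at most $1/(k+1)$. The method of conditional expectations therefore finds $C$ with $|C|\le k$ and $\sum_xq_xa(C,x)\le A/(k+1)$.

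Use this as the response to the multiplicative weights algorithm on $N$ (Freund and Schapire 1999). After $O((k+1)^2\log n)$ iterations, the uniform distribution on the responses satisfies
$$\mathbb E\,a(C,x)\le 2A/(k+1)\quad\text{for all }x.$$
If $k\ge n$, simply take $C=N$.

Call $x$ *early* on a ray if the ray passes $x$ with probability greater than $1/2$. The rays on which a given node is early weigh at most $4A/(k+1)$. Early nodes form a prefix of each ray, so with probability at least $1/2$ a ray passes only early nodes. Hence some set in the support has this property for at least half of the total weight. Select that set, discard those rays, and repeat until no ray remains.

In round $i=0,1,\dots$, the remaining weight is at most $A/2^i$, and we use $k=\lfloor16(2/3)^iA/\theta\rfloor$. The union $C$ of the selected sets has at most $48A/\theta$ nodes. The rays discarded in round $i$ contribute at most $(\theta/4)(3/4)^i$ to $a(C,x)$. These contributions sum to at most $\theta$. □

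### 3.2. Rerouting into a Short Subnetwork

The next lemma ignores reach. Its planar case combines face potentials, as used for flows by Hassin (1981), with a random partition of the dual graph. Its general case follows the forest-and-sampling approach of Antoniadis et al. (2020), which draws on cut sampling (Karger 1999).

**Lemma 3.** *Let $T$ be a forest in $G$. Consider simple paths $P$ with weights $w_P>0$, each joining two distinct nodes of one tree of $T$, that put weight $y_e\le\theta$ on every edge $e$. One can efficiently find $F\subseteq E$ with*
$$l(F)=O\Big(\frac{\varphi}{\theta}\sum_Pw_Pl(P)\Big)$$
*and replace each $P$ by a simple path in $T\cup F$ with the same ends and weight, so that every edge receives weight $O(\varphi\theta)$.*

**Proof.** We treat the two cases separately.

*Case 1: $G$ is planar.* We use the following result (Klein et al. 1993, Fakcharoenphol and Talwar 2003). In a planar graph with nonnegative edge lengths $y$, one can sample in polynomial time a partition of the nodes such that nodes in one part are within distance $\theta$, and each edge $e$ joins different parts with probability $O(y_e/\theta)$.

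Fix an embedding of $G$. Apply this result to the dual graph with the duals of the edges of $T$ deleted. Let $F$ consist of the edges outside $T$ whose two faces lie in different parts. Since $\sum_el(e)y_e=\sum_Pw_Pl(P)$, the expectation of $l(F)$ satisfies the required bound. By Markov's inequality, an expected constant number of trials produces such an $F$.

Choose one face in each part, and let $r(z)$ be the chosen face in the part of face $z$. There is a dual path $\Gamma_z$ from $z$ to $r(z)$ that crosses no edge of $T$ and has $y$-length at most $\theta$.

Orient the edges arbitrarily. Let $\chi_P$ be the signed unit flow along $P$, and let $\tau_P$ be the unit flow between the same ends along $T$. Their difference is an integral circulation. Hence $\chi_P-\tau_P=\partial\pi_P$ for an integer function $\pi_P$ on the faces, where $\partial\pi(e)$ is the value of $\pi$ to the left of $e$ minus its value to the right. Define
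$$\chi'_P=\tau_P+\partial(\pi_P\circ r).$$
This is an integral unit flow between the ends of $P$, and it vanishes outside $T\cup F$. Replace $P$ by a simple path between these ends in its support.

Because $\Gamma_z$ avoids $T$, the quantity $|\pi_P(z)-\pi_P(r(z))|$ is at most the number of edges of $P$ crossed by $\Gamma_z$. For an edge $e$ with faces $z$ and $z'$, it follows that
$$\sum_Pw_P|\chi'_P(e)|\le y_e+y(\Gamma_z)+y(\Gamma_{z'})\le3\theta.$$
By integrality, the new paths put weight at most $3\theta$ on $e$.

*Case 2: $G$ is not planar.* Set $\theta'=\theta/(48\ln n)$. Sample each $P$ independently with probability $\min(1,w_P/\theta')$, and give it weight $\max(w_P,\theta')$ if sampled. Let $F$ be the union of the sampled paths. Then $\mathbb E\,l(F)\le\sum_Pw_Pl(P)/\theta'$.

Expected weights are preserved, and every nonconstant weight lies in $[0,\theta']$. By the Chernoff bound, the sampled weight on a given edge exceeds $2\theta$ with probability at most $n^{-16}$.

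Which pairs of path ends a cut separates depends only on which edges of $T$ it contains. There are at most $n^j$ choices of $j\ge1$ such edges. Suppose that, for one choice, the separated pairs have weight $Q>j\theta$. Their sampled weight is below $Q/2$ with probability at most $e^{-Q/(8\theta')}\le n^{-6j}$.

By a union bound and Markov's inequality, with constant probability none of these events occurs and $l(F)$ is at most twice its expectation. Consider then a cut containing $j$ edges of $T$ and $j'$ edges of $F$. Every sampled path whose ends are separated uses one of the $j'$ edges. The cut therefore separates pairs of original weight at most $j\theta+4j'\theta$. Thus $T\cup F$, with capacity $5\theta$ on each edge, satisfies the cut condition.

In an undirected graph, the cut condition implies a simultaneous fractional flow once capacities are multiplied by $O(\log n)$ (Linial et al. 1995, Aumann and Rabani 1998). Compute this flow by linear programming, and choose one flow path for each $P$ independently, with probability proportional to its flow. Since $w_P\le\theta$, the Chernoff bound gives weight $O(\theta\log n)$ on all edges with constant probability. Repeat the construction until the length and weight bounds hold. □

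### 3.3. Restoring the Reach Constraints

**Lemma 4.** *Let $H$ be a subgraph with $l(H)\le\Lambda\Delta$. Suppose that weighted simple paths in $H$ put weight at most $B>0$ on every edge. One can efficiently find a set $X$ of $O(\Lambda)$ nodes and replace each path by a level-1 light-path with the same ends that regenerates only in $X$. The light-paths put weight at most $5B$ on every edge, and their weighted number of regenerations is at most $4B\Lambda$.*

**Proof.** Paths of length at most $\Delta$ need no change. The others lie in components of $H$ of total length greater than $\Delta$.

Let $X_1$ contain the ends of all edges of $H$ longer than $\Delta/2$, so that $|X_1|\le4\Lambda$. Let $X_2$ be a maximal set of nodes in the components just mentioned whose pairwise distances in $H$ exceed $\Delta/4$. View edges as intervals. The balls of radius $\Delta/8$ around the nodes of $X_2$ are disjoint, and each contains total length at least $\Delta/8$. Hence $|X_2|\le8\Lambda$.

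Divide each remaining path $P$ into stretches. Each stretch is the longest prefix of the remainder with length at most $\Delta/2$, or the next edge if that prefix has no edges. Two consecutive stretches have total length greater than $\Delta/2$. There are therefore at most $4l(P)/\Delta$ break nodes between stretches.

From each break node draw a ray, with the weight of $P$, along a shortest path of $H$ to $X_1\cup X_2$. The ray has length at most $\Delta/4$, and it is a single node if the break node belongs to $X_1\cup X_2$. The total weight of the rays is at most $4B\Lambda$. Lemma 2 with $\theta=B$ gives a set $X_3$ of $O(\Lambda)$ nodes. Put $X=X_1\cup X_2\cup X_3$.

At each break node, follow the ray stopped at $X_3$, regenerate at its end, and return. Each resulting segment is either a single edge or a walk of length at most $\Delta/4+\Delta/2+\Delta/4$. Erase loops within each segment and omit empty segments. Every edge receives weight at most $B+2\cdot2B$, and there is at most one regeneration per break node. □

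### 3.4. Consolidating a Routing

We can now prove the main structural result.

**Theorem 1.** *Let $R_0$ be reach-feasible, let $f$ be any routing, and let $\beta>0$. Fix weights $w_d\ge v(d,1)$ and put $W=W(f)$. One can efficiently find a set $R$ and a routing $f'$ supported by $R$ such that*
$$|R|=O\big(|R_0|+\varphi^2W/\beta\big),\qquad W(f')=O\big(\beta|R_0|+\varphi^2W\big),$$
*and $\mathrm{load}_{f'}(e)\le\mathrm{load}_f(e)+\beta$ for every edge $e$.*

**Proof.** By Lemma 1, we may assume that every light-path $P_d$ of $f$ is simple. Write $k_d=k_d(f)$. Demands with $k_d=0$ keep their light-paths and are ignored until the last step. Every walk associated with demand $d$ has weight $w_d$. Set $\theta=\beta/(c\varphi)$, where the constant $c$ is fixed at the end.

*Step 1: Initial sites.* Give each demand two *access rays*, one leaving $s_d$ and one leaving $t_d$.

- For a short demand, they are a shortest $s_d$–$t_d$ path and its reverse.
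- For a long demand, they are the first segment and the reversed last segment of a light-path supported by $R_0$.

Also take every segment of $P_d$ as a ray, once in each direction. The total weight is $\sum_dw_d(2k_d+4)\le6W$. Obtain $C$ from Lemma 2 and put $Z=R_0\cup C$. Then $|Z|\le|R_0|+O(W/\theta)$.

Call the components of the closure graph on $Z$ *classes*. We use the following fact twice.

> (∗) If two paths of length at most $\Delta$ have their ends in $Z$ and share a node, then all their ends lie in one class.

Indeed, each path has an end within $\Delta/2$ of the shared node.

Choose a spanning tree of each class and realize its edges by shortest paths in $G$. Let $H_0$ be the union of these paths. Then $l(H_0)\le\Delta|Z|$. By (∗), the parts of $H_0$ that belong to different classes are disjoint.

If the access rays of a short demand avoid $C$, send that demand along its shortest path at level 1. Call it *direct* and set it aside. For every other demand, the stopped access rays from $s_d$ and $t_d$ end at nodes $a_d,b_d\in Z$.

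These two nodes lie in one class. For a short demand, they are on a common path of length at most $\Delta$. For a long demand, they are within $\Delta$ of the first and last regenerators, respectively, of a light-path supported by $R_0$.

*Step 2: Cores and gaps.* Let $P_d^*$ be the walk that goes from $a_d$ back to $s_d$ along the stopped access ray, follows $P_d$, and continues from $t_d$ to $b_d$ along the other stopped access ray. Its length is at most $(k_d+3)\Delta$, so
$$\sum_dw_d\,l(P_d^*)\le4\Delta W.\tag{2}$$

Place a *mark* at both ends of $P_d^*$. On each segment of $P_d$ that meets $C$, also mark the positions of the first and last nodes of $C$. There are at most $2k_d+4\le6k_d$ marks, all at nodes of $Z$.

The marks divide $P_d^*$ into *sections*. A section between the two marks of one segment is a *core*, and every other section is a *gap*. A core has length at most $\Delta$, so its ends lie in one class. Gaps are made up of stopped rays, each used at most once. The gaps therefore put weight at most $2\theta$ on every edge.

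*Step 3: Groups.* Form a multigraph $J$ on $Z$. It has an edge of weight $w_d$ for each section of each $P_d^*$, and an edge of weight $\theta$ for each edge of the class trees. The cost of an edge is the length of the corresponding walk in $G$. By (2), the sum of weight times cost is at most $\Delta(4W+\theta|Z|)$.

Compute a cut tree of $J$ (Gomory and Hu 1961). In this tree, the minimum weight on the path between two nodes equals their minimum cut value in $J$. Moreover, the two sides of each tree edge form a cut of $J$ of that weight. Delete the tree edges of weight less than $\theta$, and call the resulting components *groups*. Each class lies within one group, and no cut of weight less than $\theta$ splits a group.

Root the tree and number the groups $K_1,\dots,K_p$ so that descendants precede ancestors. Let $S_i$ be the union of $K_i$ and its descendant groups. Then
$$K_i\subseteq S_i,\qquad S_i\cap K_j=\emptyset\ \text{ for }j>i,\qquad\text{the edges of $J$ leaving $S_i$ weigh less than }\theta.\tag{3}$$

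The weights of $J$, divided by $\theta$, give value at least one to every cut that splits a group. They are thus feasible for the cut relaxation of the Steiner forest problem of connecting each group. The primal-dual algorithm finds such a forest at no more than twice the cost of any fractional solution (Agrawal et al. 1995, Goemans and Williamson 1995). Map its edges to walks in $G$, and take a spanning forest $T$ of their union. Each group is connected in $T$, and
$$l(T)\le2\Delta(4W/\theta+|Z|).\tag{4}$$

*Step 4: Choosing what to reroute.* The *home* of demand $d$ is the group containing $a_d$ and $b_d$. Call $d$ *diverted* if it has a mark in a group of larger index than its home.

A diverted demand with home $K_i$ has a section that crosses the cut defined by $S_i$. By (3), all such demands together weigh less than $\theta$. For each diverted demand, replace $P_d^*$ by a simple $a_d$–$b_d$ path in the part of $H_0$ belonging to its class. These parts are disjoint, so the new paths put weight at most $\theta$ on every edge.

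For every other demand, keep only the marks in its home. They divide $P_d^*$ into *legs*. A leg that consists of a single core is *fixed*, and every other leg is *free*.

We claim that the free legs put weight at most $3\theta$ on each edge $e$. Gaps contribute at most $2\theta$. By (∗), all cores through $e$ have their ends in a single group $K_j$. Suppose that such a core lies in a free leg of a demand $d$ with home $K_i$. Then $i\ne j$, since otherwise the core would be a fixed leg. As $d$ is not diverted, $j<i$.

Thus $d$ has a mark inside $S_j$ and a mark outside it, and one of its sections crosses that cut. By (3), these demands weigh less than $\theta$ in total. Each has at most one core through $e$, because $P_d$ is simple. This proves the claim.

*Step 5: Rerouting.* Shortcut each free leg to a simple path, and drop it if its ends coincide. Its ends lie in one group and hence in one tree of $T$. Apply Lemma 3 with $3\theta$ in place of $\theta$. By (2), we obtain $F$ with $l(F)=O(\varphi\Delta W/\theta)$.

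The rerouted legs and the diverted paths lie in $H=H_0\cup T\cup F$. They put weight at most $B=c'\varphi\theta$ on every edge, for an absolute constant $c'$. By (4),
$$\Lambda:=l(H)/\Delta=O(|R_0|+\varphi W/\theta).$$
Apply Lemma 4 to these paths and set $R=Z\cup X$. Then $|R|=O(|R_0|+\varphi^2W/\beta)$.

*Step 6: The new routing.* Each demand treated in Steps 2–5 travels from $s_d$ to $a_d$ along its stopped access ray, at level 1. It continues to $b_d$ along its diverted path or its legs, as modified in Step 5. Fixed legs keep the level of the segment that contained them. The demand finally reaches $t_d$ along the reverse of the other stopped access ray, at level 1. It regenerates where these parts meet, which is always in $Z$. Empty parts are omitted. Every segment meets its reach limit, and $R$ supports the resulting routing $f'$.

Fixed legs and demands with $k_d=0$ together use at most $\mathrm{load}_f(e)$ slots on edge $e$. All other segments have level 1, and $v(d,1)\le w_d$. Access rays and direct demands add at most $2\theta$ slots, and the light-paths from Lemma 4 add at most $5B$. With $c=2+5c'$, we have $2\theta+5B\le\beta$.

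Finally, regenerations at marks have volume at most $6W$, and those from Lemma 4 have volume at most $4B\Lambda=O(\beta|R_0|+\varphi^2W)$. □

### 3.5. The Approximation Algorithm

It remains to compute the two inputs of Theorem 1. The first ignores bandwidth, and the second ignores site costs.

**Lemma 5.** *One can efficiently find a reach-feasible set whose size is $O(\varphi)$ times the minimum.*

**Proof.** Let $R^*$ be a minimum reach-feasible set. If no demand is long, return the empty set. Otherwise $R^*\ne\emptyset$, and every end of a long demand is within $\Delta$ of $R^*$. We first find a set $Y$ with the latter property and $|Y|=O(\varphi|R^*|)$.

For nonplanar $G$, use the greedy set cover algorithm. For planar $G$, Browne and Chang (2026, Theorem 1) give a polynomial-time constant-factor approximation for a minimum-weight node set that is within a given distance of all nodes. To apply it, contract zero-length edges and give all nodes weight 1. To each node that is not an end of a long demand, attach a leaf of weight $1/n$ by an edge of length $\Delta$. The optimum for distance $\Delta$ is at most $|R^*|+1$. No new leaf is within $\Delta$ of an end of a long demand, so the original nodes in the solution provide $Y$.

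For each long demand, choose $s'_d,t'_d\in Y$ within $\Delta$ of $s_d,t_d$. Consider the sequence consisting of $s'_d$, the regenerators of a light-path for $d$ supported by $R^*$, and $t'_d$. Consecutive members are at most two edges apart in the closure graph on $N$. A spanning forest of this "at most two edges apart" relation on $R^*\cup Y$ shows that $2|R^*\cup Y|$ closure edges suffice to connect all pairs $s'_d,t'_d$. Compute a 2-approximate Steiner forest for these pairs with unit edge costs, and return its nodes together with $Y$. □

**Lemma 6.** *Suppose that some routing meets the capacities, and let $W^*$ be the least volume of such a routing. For $0<\varepsilon\le1$, one can efficiently find a routing $f$ with $W(f)=O(W^*)$ and $\mathrm{load}_f(e)\le(1+\varepsilon)^2u_e+O(v_{\max}\log n/\varepsilon)$ for all $e$.*

**Proof.** We use the resource sharing algorithm of Müller et al. (2011). It requires an oracle that finds a nearly cheapest option for a customer under any nonnegative resource prices. With polynomially many calls, it returns convex combinations of options whose maximum relative resource use is optimal up to the oracle's ratio and a factor $1+\omega$, for any chosen $\omega>0$. The number of calls is polynomial in $1/\omega$.

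Our customers are the demands, and their options are light-paths. The resources are the edge capacities and a volume budget $\bar W$. For the oracle, compute a $(1+\omega)$-cheapest segment for each node pair and level. The fully polynomial scheme of Hassin (1992) does this while meeting the length limit exactly. Then join the segments by a shortest path computation that charges for regenerations. With $\omega=\varepsilon/3$, we obtain a fractional routing within $1+\varepsilon$ of all resource limits whenever $\bar W\ge W^*$.

Try $\bar W=0$, allowing only single segments, and then $\bar W=2^j\min_dw_d$ for $j=0,1,\dots$. The first success has $\bar W\le2W^*$. By Lemma 1, $W^*\le n\sum_dw_d$, so polynomially many trials suffice.

Make all light-paths in the fractional routing simple by Lemma 1, and let each demand independently draw one from its combination. A sum of independent variables in $[0,v_{\max}]$ with mean $\mu$ exceeds $(1+\varepsilon)\mu+2v_{\max}t/\varepsilon$ with probability at most $e^{-t}$. With $t=\ln(4|E|)$, all load bounds hold with probability at least $3/4$. By Markov's inequality, $W(f)\le8\bar W$ with probability at least $3/4$. Repeat until both hold. □

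**Theorem 2.** *For every feasible RLP-FON instance and $0<\varepsilon\le1$, one can efficiently find sites and a routing supported by them with*
$$\mathrm{load}(e)\le(1+\varepsilon)u_e+O(v_{\max}\log n/\varepsilon)\quad\text{for all }e.$$
*The cost is $O(\rho/\varepsilon)\cdot\mathrm{OPT}$ if $G$ is planar and $O(\rho\log^2n/\varepsilon)\cdot\mathrm{OPT}$ in general, where $\mathrm{OPT}$ is the optimum under the original capacities.*

**Proof.** Scale the objective so that $\min_ih_i=1$, and then replace all site costs by 1. This does not raise the optimum, and restoring the costs loses at most the last factor of (1). It therefore suffices to treat unit site costs.

Let $(R^*,f^*)$ be optimal. Put $\beta=\varepsilon u$ and $w_d=v(d,1)+\eta\beta$. Each regeneration at a site $i$ ends a segment whose last edge is incident to $i$. The capacity constraints and (1) give
$$\sum_dv(d,1)k_d(f^*)\le\rho u|R^*|.$$
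Consequently,
$$\frac{W(f^*)}{\beta}\le\frac{\rho}{\varepsilon}|R^*|+\eta\sum_dk_d(f^*)\le\frac{\rho}{\varepsilon}\,\mathrm{OPT}.$$

Compute $R_0$ by Lemma 5 and $f$ by Lemma 6, and apply Theorem 1. Since $w_d\ge\eta\beta$, the cost of the result is at most
$$|R|+W(f')/\beta=O\big(|R_0|+\varphi^2W(f)/\beta\big)=O(\rho\varphi^2/\varepsilon)\cdot\mathrm{OPT}.$$
Its loads are at most $(1+4\varepsilon)u_e+O(v_{\max}\log n/\varepsilon)$. Replace $\varepsilon$ by $\varepsilon/4$. □

If $v_{\max}$ is at most a sufficiently small constant times $\varepsilon^2u/\log n$, applying the theorem with $\varepsilon/2$ gives loads of at most $(1+\varepsilon)u_e$. The additive term arises only from routing in the fully equipped network. Theorem 1 adds no such term.

### 3.6. Network Design with Uniform Capacities

In this problem, edges have positive costs $c_e$ and a common capacity $U$. One seeks a cheapest subgraph in which all demands can be routed simultaneously, each on one path.

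**Corollary 1.** *For a feasible instance with demand sizes at most $v_{\max}$ and $0<\varepsilon\le1$, one can efficiently find a solution of cost $O(\varphi^2/\varepsilon)\cdot\mathrm{OPT}$ with loads at most $(1+\varepsilon)U+O(v_{\max}\log n/\varepsilon)$.*

**Proof.** Guess the largest edge cost $c^*$ in an optimal solution and delete costlier edges. Subdivide each edge $e$ with $\lceil|E|c_e/c^*\rceil$ new nodes, which preserves planarity. The edges of the optimal solution receive $L\le2|E|\,\mathrm{OPT}/c^*$ new nodes. Use one modulation level and give every new edge length $\Delta$, so that light-paths regenerate at every intermediate node.

With demand sizes as weights, the optimal routing has volume at most $2UL$. The nodes of a 2-approximate Steiner forest form a reach-feasible set of size $O(L)$. Lemma 6 and Theorem 1, with $\beta=\varepsilon U$, give $|R|=O(\varphi^2L/\varepsilon)$.

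Buy each edge whose new nodes all lie in $R$. This costs at most $|R|c^*/|E|$. After loops are erased, the routes use only bought edges. Rescale $\varepsilon$ as before. □

## 4. Insights to Problem Complexity

We now examine which features of these guarantees are necessary. All instances in this section have unit site costs, $\eta=0$, one modulation level with $\Delta=1$, and one-slot demands.

To *expand* a node means to replace it by a path of zero-length edges, called its *gadget*, with one path node for each incident edge. Expanded nodes give rise to degrees of at most three. A light-path that enters and leaves a gadget along edges of length 1 must regenerate inside it.

**Proposition 1.** *The site bound of Theorem 1 is optimal up to a constant on planar networks. On general networks, $\Omega\big((|R_0|+W/\beta)\log n\big)$ sites can be necessary.*

**Proof.** The term $|R_0|$ is necessary whenever $R_0$ is a minimum reach-feasible set. For the other term, join two nodes by $q$ disjoint paths of two unit-length edges, and route one demand on each. Then $|R_0|=1$ and $W=q$. Loads of at most $1+\beta$ require $q/(1+\beta)$ sites, which is $\Omega(W/\beta)$ for $\beta\ge1$.

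For the second claim, subdivide each edge of the complete graph $K_q$ by a midpoint, with unit lengths, and expand the $q$ original nodes. Choose a terminal in each gadget and create a demand for each pair of terminals. Routing each demand through its own midpoint gives loads of at most $q$ and $W=\binom q2$. One terminal and the midpoints adjacent to its gadget form a reach-feasible set of size $q$. With $\beta=q$, we have $|R_0|+W/\beta=O(q)$.

Suppose that $r$ sites support a routing with loads at most $2q$. Delete the midpoints that are not sites, since no light-path can visit them. Repeatedly remove nonterminal leaves and suppress nonterminal nodes of degree two. The remaining graph has at most $q+2r$ nodes and maximum degree three. It carries all demands with at most $2q$ on each edge.

Fewer than $3\cdot2^j$ nodes lie within $j$ edges of any node, so at least half of the terminal pairs are $\Omega(\log q)$ edges apart. Comparing total capacity with total load gives $3q(q+2r)=\Omega(q^2\log q)$. Thus $r=\Omega(q\log q)$, while $n=\Theta(q^2)$. □

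The next result concerns computation. Part (a) is the usual set cover reduction. The other parts are in the spirit of known hardness results for capacitated network design (Chakrabarty et al. 2013).

**Theorem 3.** *On general networks, the following hold for suitable constants $c_1,c_2>0$.*

*(a) Even when $\rho\le3$ and capacities may be exceeded arbitrarily, approximation within $c_1\log n$ is NP-hard.*

*(b) Under the Exponential Time Hypothesis, no polynomial-time algorithm achieves ratio $n^{1/(\log\log n)^{c_2}}$ with loads at most $(1+1/n)u_e$, even when $\rho\le3$ and $u\ge n\,v_{\max}$.*

*(c) If $\rho$ is unrestricted, the conclusion of (b) holds even when loads of $2u_e$ are allowed, still with $u\ge n\,v_{\max}$.*

**Proof.** For (a), take a set cover instance. Create a node for each set, and two nodes with a demand between them for each element. Join both element nodes to every set containing the element by edges of length 1. Expand all nodes, and give every edge capacity $2|D|$. A set of sites is reach-feasible exactly when the set gadgets that it meets form a cover, and the capacities are not binding. The logarithmic hardness of set cover (Dinur and Steurer 2014) gives the claim.

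For (b) and (c), we use a theorem of Manurangsi (2017). Under the Exponential Time Hypothesis, there is a constant $c_0$ such that no polynomial-time algorithm distinguishes the following cases for a $\nu$-vertex graph $\Gamma$ and an integer $k\ge2$:

- $\Gamma$ has a $k$-clique.
- Every $k$ vertices span at most $\delta\binom k2$ edges, where $\delta=\nu^{-1/(\log\log\nu)^{c_0}}$.

We may assume that $\Gamma$ has at least $\binom k2$ edges. Put $M=\nu^3$ and $U=Mk(k-1)$.

Create nodes $s,t$, and nodes $a_x,b_x$ for each vertex $x$. Add edges $sa_x$ and $b_xt$ of capacity $U$. For each ordered pair $(x,y)$ of adjacent vertices, add a *middle edge* $a_xb_y$ of capacity $M$. All lengths are 1, and there are $U$ demands from $s$ to $t$. This is the instance for (c).

For (b), expand every node and give every edge capacity $U$. Add $U-M$ *local* demands between the two ends of each middle edge. Now $\rho\le3$ and $n\ge k(k-1)$. In both instances $n=O(\nu^2)$, so $u\ge n$ for large $\nu$.

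If $\Gamma$ has a $k$-clique, place sites at $a_x$ and $b_x$ for its vertices. In the expanded instance, use the gadget nodes that meet the edges to $s$ and $t$. Send $M$ of the $s$–$t$ demands through each middle edge of the clique, and send local demands directly. This is feasible and uses $2k$ sites.

Conversely, consider any solution with the permitted loads. Call a middle edge *equipped* if both of its ends, or both of their gadgets, contain a site. Let $z$ be the number of equipped edges. Every $s$–$t$ demand crosses an equipped edge. In (c), this gives $2Mz\ge U$.

In (b), the local demands of an equipped edge must also cross equipped edges, because they cannot pass through a gadget without a site. Hence
$$(1+1/n)Uz\ge(U-M)z+U.$$
Since $U/n\le M$, this again gives $2Mz\ge U$. In both cases $z\ge k(k-1)/2$.

Now suppose that $\Gamma$ is in the second case and the solution has $r$ sites. Averaging over $k$-subsets of vertices gives $z\le\delta\max(r,k)^2$. For large $\nu$, it follows that $r\ge k/(2\sqrt\delta)$. A ratio below $1/(4\sqrt\delta)$ would therefore distinguish the two cases: run the algorithm for its time bound and check its output. Since $\nu\le n=O(\nu^2)$, any $c_2>c_0$ suffices. □

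## 5. Conclusions

Given $\beta$ spare slots per link, the number of sites needed to carry the traffic of a fully equipped network is controlled by two quantities. One is the number of sites needed for reach alone. The other is the regenerated volume divided by $\beta$. On planar networks, a constant multiple of their sum suffices. This gives a general condition under which a few sites nearly match the bandwidth efficiency of full regeneration, as Yıldız and Karaşan (2017) observed in their experiments. It also shows that separate solutions of the location and routing problems can be combined into a solution of the joint problem with a proven guarantee.

Our results are asymptotic. We have not optimized the constants or tested the algorithms, and the additive rounding term is not negligible at the slot sizes used in those experiments.

Three questions remain open. For fixed $\rho$ and $\varepsilon$, the best ratio on general networks lies between order $\log n$ and order $\log^2n$. We do not know whether the dependence on the ratio of site costs can be reduced. Finally, it would be valuable to extend Theorem 1 to a model that assigns contiguous slot positions along each segment.
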